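# ON THE LAW OF THE ARG MIN FOR RANDOM CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F_1,F_2,\dots$ be random proper lower semicontinuous convex functions on $R^d$. We determine when the minimizer of $F_n+g$ converges in law for every finite strongly convex $g$. Epiconvergence in law is not necessary, even up to additive constants. It is necessary and sufficient to have convergence for each penalty $\frac12\langle Ax,x\rangle-\langle z,x\rangle$ separately, where $z\in R^d$ and $A$ belongs to a suitable fixed list of positive definite matrices. The least possible length of such a list is the Catalan number $\frac1{d+1}\binom{2d}{d}$. No smoothness or moment condition is imposed. The same test gives convergence under any proper lower semicontinuous convex penalty, provided that the limit problem has a unique solution almost surely and that either the penalty or the limit function is finite.

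*2020 Mathematics Subject Classification.* Primary 49J45, 60B10; Secondary 52A41, 62E20.

*Key words and phrases.* arg min, random convex function, epiconvergence in law, proximal map, differential cycle, Catalan number.

## 1. Introduction

Let $\Gamma$ be the set of proper lower semicontinuous convex functions on $R^d$, with the epi-topology. A *random convex function* is a Borel measurable random element of $\Gamma$. If $f\in\Gamma$ and $g$ is finite and strongly convex, then $f+g$ has exactly one minimizer, denoted by $\xi(f,g)$. The simplest such $g$ are the *ridge penalties*
$$q_{A,z}(x)=\tfrac12\langle Ax,x\rangle-\langle z,x\rangle,$$
where $A$ is symmetric and positive definite and $z\in R^d$.

**DEFINITION.** A sequence $(F_n)$ of random convex functions is *arg min convergent* if $\xi(F_n,g)$ converges in law for each finite strongly convex $g$.

Write $\varphi_f=(f+\frac12|\cdot|^2)^*$. Its gradient is the proximal map $P_f(y)=\xi(f,q_{I,y})$, and $x=P_f(y)$ if and only if $y-x\in\partial f(x)$. We use the following standard facts ([13], and Chapter 7 of [15]).

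(i) The map $f\mapsto\varphi_f$ is a homeomorphism of $\Gamma$ onto the convex functions with 1-Lipschitz gradient, under pointwise convergence. For these functions, pointwise convergence implies locally uniform convergence of the functions and their gradients.

(ii) If $f_n\to f$ in $\Gamma$, $g\in\Gamma$, and $f$ or $g$ is finite, then $f_n+g$ epiconverges to $f+g$.

(iii) If $f_n\to f$ in $\Gamma$, $\arg\min f=\{x\}$, and $f_n(x_n)-\inf f_n\to0$, then $x_n\to x$.

Thus $\Gamma$ is Polish and $\xi(\cdot,g)$ is continuous. Minimizers ignore additive constants, so we put $f^\circ=f+\varphi_f(0)$, which makes $\varphi_{f^\circ}(0)=0$. By (i), each set $\{f^\circ:|P_f(0)|\le r\}$ is compact. If $x=\xi(f,q_{A,0})$, then $x=P_f(x-Ax)$, so $|P_f(0)|\le|x|+|x-Ax|$. This gives

(iv) if $(\xi(F_n,q_{A,0}))$ is tight for some $A$, then $(F_n^\circ)$ is tight in $\Gamma$.

Beer and Kenderov [4] showed that, for lower semicontinuous functions on a locally compact Hausdorff space with at least two points, stability of minimizers under lattice perturbations forces epiconvergence. Beer and Borwein [3] studied the closed graph property of arg min for convex functions on Banach spaces. For random functions, the arg min theorems of statistics and stochastic programming assume convergence in law of the objective function, either in the epi-topology [7, 16] or through its finite dimensional distributions [5, 9, 10, 14]. We ask the question of [4] in this setting: what mode of convergence do the laws of the minimizers actually require?

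The answer for $d=1$ is classical. A minimizer lies to the left of $x$ according to the sign of a derivative at $x$, so only one-point laws of the derivative matter (see [6]). This argument uses the order of the line and does not extend to $d\ge2$.

We show first that the conclusion of [4] survives, up to constants, if finite infima of ridge penalties plus constants are admitted (Theorem 1). It fails for convex penalties. Our main result, Theorem 2, says that arg min convergence is decided by the penalties $q_{A,z}$ with $A$ in a suitable list of
$$C_d=\frac1{d+1}\binom{2d}d=1,2,5,14,42,\dots$$
matrices, and that no shorter list will do. Each penalty is tested separately; no joint laws are involved. The limit laws of these ridge estimators therefore determine those of lasso and constrained estimators, under the uniqueness and finiteness conditions stated in the theorem. We also identify arg min convergence as the convergence of a finite family of measures attached to $F_n$.

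These measures are the components of the mean of the current carried by the graph of the subdifferential, which was studied by Fu [8] and by Alberti and Ambrosio [1]. Fu proved that a single such current is determined by one of its components. For averages, the number of ridge components needed turns out to be $C_d$. The change of variables in Lemma A is of Kac–Rice type and is familiar from exact density formulas for estimators [18, 20]. On the geometric side, the closest work is Knoerr's. He showed that the Monge–Ampère operators given by minors of the Hessian are spanned by those mixed with quadratic forms [11], and he represents smooth valuations by means of finitely many ellipsoids [12]. The reduction to $C_d$ matrices (Lemma B) and the matching lower bound (Lemma D) are the principal new steps.

## 2. Results

We begin with penalties that need not be convex. The proof reads a distribution function from choice probabilities, a device borrowed from random utility theory (see [19]).

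**THEOREM 1.** *For random convex functions $F_n$ on $R^d$, the following are equivalent:*

1. *$(F_n^\circ)$ converges in law in $\Gamma$;*
2. *for all $k\ge0$, all $y_0,\dots,y_k\in R^d$, and almost all $t\in R^{k+1}$, the minimizer of $F_n+\bigwedge_{j=0}^k(q_{I,y_j}+t_j)$ converges in law.*

PROOF. Put $g_j=q_{I,y_j}+t_j$ and $g=\bigwedge g_j$. Then $\inf(f+g_j)=t_j-\varphi_f(y_j)$. If the least of these numbers occurs only at $j$, then $P_f(y_j)$ is the only minimizer of $f+g$, and $g_j<g_l$ at this point for all $l\ne j$. The functions $f$ without such a tie form an open set on which the minimizer is continuous. By Fubini's theorem, any given law on $\Gamma$ is carried by this set for almost all $t$. So the minimizers in (2) are well defined, and (1) implies (2).

(2) → (1). The case $k=0$ and (iv) show that $(F_n^\circ)$ is tight. Let $F$ and $F'$ be limits in law of subsequences, and take $y_0=0$. For almost all $t$, the minimizers of $F+g$ and $F'+g$ have the same law. The first lies in $\{g_0<g_j\text{ for all }j\ge1\}$ with probability
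$$\Pr\{\varphi_F(y_j)<t_j-t_0\text{ for all }j\ge1\},$$
and likewise for the second. Hence $\varphi_F$ and $\varphi_{F'}$ have the same finite dimensional distributions. By (i), $F$ and $F'$ have the same law. ∎

The next example is an instance of the valuation property of convex geometry.

**EXAMPLE 1.** Let $f(x)=x_1\vee0$ and $h(x)=(-x_1)\vee0$. Let $F$ be uniform on $\{f,h\}$, and let $F'$ be uniform on $\{f\wedge h,f\vee h\}=\{0,|x_1|\}$. We claim that $\xi(F,g)$ and $\xi(F',g)$ have the same law for every finite strongly convex $g$.

Let $a$ and $b$ minimize $u=f+g$ and $v=h+g$, and suppose that $u(a)\le v(b)$; the other case is symmetric. Then $a$ minimizes $u\wedge v=g$. If $u(b)>v(b)$, then $g=v$ near $b$, whence $b=a$ and $u(b)\le v(b)$, which is absurd. So $u(b)\le v(b)$, and $b$ minimizes $u\vee v$. This proves the claim. The sequence $F,F',F,F',\dots$ is therefore arg min convergent, but fails condition (1) of Theorem 1.

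To describe what convex penalties do detect, we need some linear algebra. For a symmetric matrix $H$ of order $n$, let $m(H)$ be the vector of all its minors, including the empty minor $1$. Let $M_n$ be the space of polynomials in $H$ spanned by these minors. It is known that
$$\dim M_n=C_{n+1}$$
(see [17, Lemma 2.5 and Corollary 2.6]). If $V_n$ is the span of the vectors $m(H)$, then $c\mapsto\langle c,m(\cdot)\rangle$ is an isomorphism of $V_n$ onto $M_n$. Since $m$ is polynomial, the image under $m$ of any nonempty open set spans $V_n$, and almost every choice of $C_{n+1}$ matrices yields a basis. For symmetric $B$ and $H$, the Cauchy–Binet formula gives
$$\det(I+BH)=\langle m(B),m(H)\rangle. \tag{a}$$
Consequently the polynomials
$$D_A(H)=\det(I+(A-I)H),$$
with $A$ positive definite of order $d$, span $M_d$.

A prime on a matrix will denote its upper left block of order $d-1$. We regard $M_{d-1}$ as the subspace of $M_d$ spanned by the minors of $H'$, and we write $N=C_d=\dim M_{d-1}$.

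**DEFINITION.** A *test family* is a list of positive definite matrices $A_j=A_j'\oplus1$, $1\le j\le N$, for which the vectors $m(A_j'-I)$ are linearly independent.

Almost every choice of the blocks $A_j'$ gives a test family. For $d=2$ one may take $I$ and $\operatorname{diag}(2,1)$. Since $D_{A_j}(H)=\det(I+(A_j'-I)H')$, the polynomials $D_{A_j}$ of a test family form a basis of $M_{d-1}$.

For $f\in\Gamma$, the matrix $\nabla P_f(y)$ exists for almost all $y$, is symmetric, and lies between $0$ and $I$. As a limit of difference quotients, it is jointly Borel in $(f,y)$. For a random convex function $F$ and $Q\in M_d$, define a signed Radon measure $T_F(Q)$ on $R^d\times R^d$ by
$$\int\psi\,dT_F(Q)=E\int\psi(y,P_F(y))\,Q(\nabla P_F(y))\,dy. \tag{b}$$
Its variation on $K\times R^d$ is at most $\sup_{0\le H\le I}|Q(H)|$ times the volume of $K$. Thus (b) holds for all bounded Borel $\psi$ that vanish for large $|y|$. We call the linear map $T_F$ the *mean cycle* of $F$.

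**LEMMA A.** *Let $F$ be a random convex function.*

1. *If $g$ is strongly convex and of class $C^2$, then $T_F$ determines the law of $\xi(F,g)$.*
2. *For each positive definite $A$, the measure $T_F(D_A)$ and the family of laws of $\xi(F,q_{A,z})$, $z\in R^d$, determine each other.*

PROOF. Fix $f\in\Gamma$, write $P=P_f$ and $g_z=g-\langle z,\cdot\rangle$, and put
$$G(y)=y-P(y)+\nabla g(P(y)).$$
As $y-P(y)\in\partial f(P(y))$, we have $P(y)=\xi(f,g_{G(y)})$. Conversely, given $z$, let $x=\xi(f,g_z)$. Then $y=z+x-\nabla g(x)$ is the unique solution of $G(y)=z$. So $G$ is a locally Lipschitz bijection of $R^d$.

Almost everywhere, $\nabla G=I-H+AH$, where $H=\nabla P(y)$ and $A=\nabla^2g(P(y))$. When $H$ is invertible, this matrix is the product $(H^{-1}-I+A)H$ of two positive definite matrices. By continuity, its determinant is nonnegative for all $0\le H\le I$. The area formula now gives, for continuous $\psi$ of compact support,
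$$\int\psi(z,\xi(f,g_z))\,dz=\int\psi(y-P+\nabla g(P),P)\,D_{\nabla^2g(P)}(\nabla P)\,dy. \tag{c}$$

Put $f=F$ and take expectations. By (a), the right side becomes a finite sum of integrals of the form (b), with integrands that depend only on $\psi$ and $g$. The left sides, as $\psi$ varies, determine the law of $\xi(F,g_z)$ for every $z$, because this law is weakly continuous in $z$. This proves (1). For $g=q_{A,0}$ we obtain
$$\int E\,\psi(z,\xi(F,q_{A,z}))\,dz=\int\psi(y-x+Ax,x)\,dT_F(D_A)(y,x). \tag{d}$$
Since $(y,x)\mapsto(y-x+Ax,x)$ is invertible, (2) follows. ∎

A test family thus gives access to $T_F$ on the subspace $M_{d-1}$. The next lemma recovers the rest.

**LEMMA B.** *If $T_F$ and $T_{F'}$ agree on $M_{d-1}$, then they agree on $M_d$.*

PROOF. Let $S=T_F-T_{F'}$. For vectors $u_r,v_s\in R^d$, put
$$[u_1,\dots,u_k\mid v_1,\dots,v_k](H)=\det(\langle u_r,Hv_s\rangle)_{r,s\le k}.$$
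These brackets are multilinear and alternating in each group of vectors, and they span the same space as the minors of order $k$. Since $H$ is symmetric, the two groups may be interchanged. We prove by induction on $k$ that $S$ vanishes on all brackets of order $k$. The case $k=0$ holds because $1\in M_{d-1}$.

Assume the assertion for $k-1$. Fix $\chi\in C_c^\infty(R^d)$, and for $\eta\in R^d$ put
$$\ell_\eta(Q)=\int\chi(y)e^{i\langle\eta,x\rangle}\,dS(Q)(y,x).$$
This is the Fourier transform of a finite measure in $x$. In particular, it is continuous in $\eta$.

If $w_1,\dots,w_k$ are Lipschitz functions on $R^d$ and $w_1$ has compact support, then
$$\int\det(\partial_{v_s}w_r)\,dy=0.$$
Indeed, for smooth functions the integrand is the divergence $\sum_s\partial_{v_s}(w_1\operatorname{cof}_{1s})$. The general case follows by mollification and dominated convergence. Apply this identity with $P=P_f$ and
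$$w_1=\chi e^{i\langle\eta,P\rangle},\qquad w_r=\langle u_r,P\rangle\quad(r\ge2).$$
We have
$$\partial_vw_1=e^{i\langle\eta,P\rangle}\big(\partial_v\chi+i\chi\langle\eta,(\nabla P)v\rangle\big).$$
Expand along the first row, take expectations for $f=F$ and $f=F'$, and subtract. The result is
$$i\,\ell_\eta([\eta,u_2,\dots,u_k\mid v_1,\dots,v_k])=\sum_{s=1}^k(-1)^s\int\partial_{v_s}\chi(y)\,e^{i\langle\eta,x\rangle}\,dS(Q_s),$$
where $Q_s$ is the bracket obtained by omitting $\eta$ and $v_s$. The right side vanishes by the induction hypothesis. Hence $\ell_\eta$ annihilates every bracket of order $k$ in which $\eta$ occurs, in either group.

Suppose that $\eta_d\ne0$, and expand all the vectors of an arbitrary bracket $Q$ of order $k$ in the basis $e_1,\dots,e_{d-1},\eta$. Each resulting bracket either contains $\eta$ or belongs to $M_{d-1}$. So $\ell_\eta(Q)=0$. By continuity this holds for all $\eta$. As $\chi$ is arbitrary, uniqueness of Fourier transforms gives $S(Q)=0$. ∎

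We next remove all smoothness from the penalty.

**LEMMA C.** *Suppose that $T_F=T_{F'}$.*

1. *Let $g\in\Gamma$, with $F+g$ and $F'+g$ almost surely proper. If $F+g$ almost surely has exactly one minimizer, then so does $F'+g$, and the two minimizers have the same law.*
2. *If $F$ is almost surely finite, then so is $F'$.*

PROOF. Write $g=\sup_ja_j$ for a sequence of affine functions $a_j$, and put
$$g_k=\frac1k\log\Big(\frac1k\sum_{j\le k}e^{ka_j}\Big).$$
Then $g_k$ is smooth and convex, and
$$\max_{j\le k}a_j-\frac{\log k}k\le g_k\le g.$$
It follows that $f+g_k$ epiconverges to $f+g$ for each $f\in\Gamma$. Fix $\lambda>0$ and $z\in R^d$. Apply Lemma A to $g_k+\lambda|\cdot-z|^2$ and let $k\to\infty$. By (ii) and (iii), the random vectors
$$x_{\lambda,z}=\xi(F+g,\lambda|\cdot-z|^2),\qquad x'_{\lambda,z}=\xi(F'+g,\lambda|\cdot-z|^2)$$
have the same law. Only the properness of $F+g$ and $F'+g$ has been used so far.

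(1) As $\lambda\downarrow0$, the point $x'_{\lambda,z}$ converges to the projection $p_z$ of $z$ onto $\arg\min(F'+g)$ if this set is nonempty, and tends to infinity otherwise. Likewise, $x_{\lambda,z}$ converges to the unique minimizer of $F+g$. Therefore $\arg\min(F'+g)$ is almost surely nonempty, and every $p_z$ has the law of that minimizer.

Now $|p_z-z|\le|p_0-z|$, and the two sides have the same law. They are thus almost surely equal, so $p_z=p_0$ almost surely. This holds simultaneously for all rational $z$, and then by continuity for all $z$. Hence $\arg\min(F'+g)=\{p_0\}$.

(2) Take $g=0$ and let $\lambda\to\infty$. Since $F$ is finite, $x_{\lambda,z}\to z$. So $x'_{\lambda,z}\to z$ in probability, and $z$ lies almost surely in the closure of $\operatorname{dom}F'$. Letting $z$ run through the rational points, we see that this convex set is almost surely dense. It then equals $R^d$. ∎

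The last lemma supplies the lower bound. Random quadratic functions suffice for it.

**LEMMA D.** *Let $\mathcal A$ be a nonempty set of positive definite matrices of order $d$. Suppose that the polynomials $B\mapsto\det(A+B)$, $A\in\mathcal A$, span a space of dimension less than $C_d$ on the symmetric matrices. Then there are random strongly convex quadratic functions $F,F'$, with bounded coefficients, such that*

1. *$\xi(F,q_{A,z})$ and $\xi(F',q_{A,z})$ have the same law for all $A\in\mathcal A$ and $z\in R^d$;*
2. *$\xi(F,q_{U,z})$ and $\xi(F',q_{U,z})$ have different laws for some positive definite $U$ and some $z$.*

PROOF. The minimizer of $q_{B,b}+q_{A,z}$ is $(A+B)^{-1}(b+z)$. Let $\kappa(B,b)$ be a smooth function with compact support in $\{B\text{ positive definite}\}\times R^d$. The image of $\kappa\,dB\,db$ under this minimizer has density $x\mapsto K_A(x,Ax-z)$, where
$$K_A(x,p)=\int\kappa(B,Bx+p)\det(A+B)\,dB.$$

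It suffices to find a real $\kappa$ with $K_A\equiv0$ for $A\in\mathcal A$ and $K_U\not\equiv0$ for some $U$. For then $\int\kappa=0$, so the positive and negative parts of $\kappa$ have the same nonzero integral. After normalization they serve as the densities of $(B,b)$ for $F$ and $F'$. A complex $\kappa$ is just as good, since we may pass to its real or imaginary part.

We first construct a differential operator. For $u\in R^d$ and $j<d$, put $w_j=u_de_j-u_je_d$, so that $w_j\perp u$. Let $\delta_{jk}$ be differentiation with respect to $B$ in the direction $w_jw_k^T+w_kw_j^T$. These operators depend polynomially on $u$ and annihilate $\langle u,Bx\rangle$ for every $x$. When $u=e_d$, they are nonzero multiples of the partial derivatives with respect to the entries of $B'$.

By (a),
$$\det(U'+B')=\det U'\cdot\langle m((U')^{-1}),m(B')\rangle.$$
We may therefore choose positive definite $U_\mu=U_\mu'\oplus1$, $1\le\mu\le N$, such that the polynomials $\det(U_\mu'+B')$ are linearly independent. Their Taylor coefficients at $0$ form a matrix of rank $N$. Hence there are products $L_1,\dots,L_N$ of the operators $\delta_{jk}$, the empty product being allowed, for which the polynomial matrix
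$$W(B,u)=\big(L_\nu\det(U_\mu+B)\big)_{\mu,\nu\le N}$$
is nonsingular at $(B,u)=(0,e_d)$.

Over the field of rational functions in $(B,u)$, the system
$$\sum_{\nu=1}^Nc_\nu\,L_\nu\det(A+B)=0\qquad(A\in\mathcal A)$$
has rank less than $N$. Clearing denominators, we obtain a nonzero polynomial solution $(c_\nu)$. Put $L=\sum c_\nu L_\nu$. Since $\det W\not\equiv0$, there is a matrix $U$ among the $U_\mu$ with $L\det(U+B)\not\equiv0$.

Choose $u_0\in R^d$ and a smooth $\alpha$, compactly supported in the positive definite cone, with
$$\int\alpha(B)\,L\det(U+B)\,dB\ne0\quad\text{at }u=u_0.$$
Choose $\beta\in C_c^\infty(R^d)$ with $\hat\beta(u_0)\ne0$, where $\hat\beta(u)=\int\beta(b)e^{-i\langle u,b\rangle}db$. Let $L^t$ be the formal transpose of $L$ in the variable $B$. Then $L^t\alpha$ is a finite sum $\sum_\gamma u^\gamma\alpha_\gamma(B)$, with each $\alpha_\gamma$ smooth and supported in the support of $\alpha$. Define
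$$\kappa(B,b)=\sum_\gamma\alpha_\gamma(B)(-i\partial_b)^\gamma\beta(b).$$

The Fourier transform of $\kappa$ in $b$ is $\hat\beta(u)L^t\alpha$. Since $L$ commutes with multiplication by $e^{i\langle u,Bx\rangle}$, the Fourier transform of $K_A(x,\cdot)$ is
$$\hat\beta(u)\int(L^t\alpha)\,e^{i\langle u,Bx\rangle}\det(A+B)\,dB=\hat\beta(u)\int\alpha\,e^{i\langle u,Bx\rangle}\,L\det(A+B)\,dB.$$
This vanishes identically for $A\in\mathcal A$. For $A=U$ it is nonzero at $x=0$, $u=u_0$. ∎

Call random vectors $x_n$ *approximate minimizers* of $F_n+g$ if
$$\varepsilon_n=(F_n+g)(x_n)-\inf(F_n+g)$$
tends to $0$ in probability, where $\varepsilon_n=\infty$ when the infimum is not finite. The four lemmas now yield the principal theorem.

**THEOREM 2.** *Let $A_1,\dots,A_N$ be a test family in dimension $d$, so that $N=C_d$. For random convex functions $F_n$ on $R^d$, the following are equivalent:*

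1. *$\xi(F_n,q_{A_j,z})$ converges in law for each $j\le N$ and each $z\in R^d$;*
2. *$(F_n)$ is arg min convergent;*
3. *there is a random convex function $F$ such that $T_{F_n}(Q)\to T_F(Q)$ vaguely for each $Q\in M_d$.*

*Let $F$ be as in (3), and let $g\in\Gamma$. Suppose that $g$ is finite or $F$ is almost surely finite, and that $F+g$ almost surely has exactly one minimizer. Then every sequence of approximate minimizers of $F_n+g$ converges in law to this minimizer.*

*No list of fewer than $C_d$ positive definite matrices, of whatever form, makes (1) imply (2) for all sequences $(F_n)$.*

PROOF. (2) → (1) is trivial.

(1) → (2) and (3). By (iv), $(F_n^\circ)$ is tight. If $F$ and $F'$ are limits in law of subsequences, then $\xi(F,q_{A_j,z})$ and $\xi(F',q_{A_j,z})$ have the same law for all $j$ and $z$. By Lemma A, $T_F$ and $T_{F'}$ agree on the basis $D_{A_1},\dots,D_{A_N}$ of $M_{d-1}$. By Lemma B, $T_F=T_{F'}$. By Lemma C, $\xi(F,g)$ and $\xi(F',g)$ have the same law for every finite strongly convex $g$. This gives (2).

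Formula (d) and dominated convergence then give $T_{F_n}(D_A)\to T_F(D_A)$ vaguely for every positive definite $A$. These $D_A$ span $M_d$, so (3) holds.

(3) → (1). Let $A$ be positive definite, and let $\theta$ be Lipschitz with compact support. By (d), the functions $z\mapsto E\,\theta(\xi(F_n,q_{A,z}))$ converge as distributions to the corresponding function for $F$. They are uniformly bounded and equi-Lipschitz, because $z\mapsto\xi(f,q_{A,z})$ has Lipschitz constant at most $\|A^{-1}\|$. So they converge pointwise. Thus $\xi(F_n,q_{A,z})$ converges in law to $\xi(F,q_{A,z})$.

Now let $F$ and $g$ be as stated, and let $x_n$ be approximate minimizers. Every subsequence has a further subsequence along which $(F_n^\circ,x_n,\varepsilon_n)$ converges in law in $\Gamma\times(R^d\cup\{\infty\})\times[0,\infty]$, say to $(F',x',0)$. The preceding paragraph and Lemma A show that $T_{F'}=T_F$.

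By Lemma C(2), $g$ is finite or both $F$ and $F'$ are almost surely finite. So Lemma C(1) applies, and $F'+g$ has a unique minimizer with the required law. By Skorokhod's representation theorem we may assume that the convergence is almost sure. Then (ii) and (iii) identify $x'$ with this minimizer.

Finally, given a nonempty list of fewer than $C_d$ matrices, alternate the two random functions of Lemma D. The resulting sequence satisfies (1) for that list but is not arg min convergent. The empty list obviously fails as well. ∎

By Example 1, the law of $F^\circ$ in (3) need not be unique. Its mean cycle is unique.

**EXAMPLE 2.** The polynomials $\det(\lambda I+B)$, $\lambda>0$, span a space of dimension $d+1$, and $d+1<C_d$ for $d\ge3$. By Lemma D, in these dimensions the laws of the Euclidean proximal points, for all centers and all step sizes, do not determine the laws of the minimizers under other ridge penalties. In $R^3$, five well chosen matrices succeed where this whole ray fails.

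For smooth functions, arg min convergence can be verified without knowing any joint law at two different points.

**COROLLARY 1.** *Let the $F_n$ be almost surely finite and of class $C^2$. Suppose that $(\nabla F_n(x),\nabla^2F_n(x))$ converges in law for each fixed $x$, and that $\sup_nE\|\nabla^2F_n(x)\|^{d+1}$ is locally bounded in $x$. Then $(F_n)$ is arg min convergent.*

PROOF. Since $|P_{F_n}(0)|\le|\nabla F_n(0)|$, the sequence $(F_n^\circ)$ is tight. The substitution $z=\nabla F_n(x)+Ax$ turns the left side of (d), for $F_n$, into
$$\int E\big[\psi(\nabla F_n(x)+Ax,x)\det(\nabla^2F_n(x)+A)\big]\,dx.$$
This converges, by uniform integrability and dominated convergence. Hence all limits in law of subsequences of $(F_n^\circ)$ have the same mean cycle, and Lemma C applies. ∎

Quadratic penalties remain sufficient in Hilbert space, although the lower bound shows that infinitely many quadratic forms are then needed. For a separable Hilbert space $X$, give the proper lower semicontinuous convex functions $\Gamma(X)$ the Polish topology of Mosco convergence. We use three standard facts [2, Chapter 3]. Mosco convergence is equivalent to convergence of $\varphi_f(0)$ together with pointwise norm convergence of $P_f$. It is preserved by positive scaling and by adding a continuous convex function. An increasing sequence with proper supremum Mosco converges to that supremum. In particular, $\xi(\cdot,g)$ is continuous when $g$ is continuous and strongly convex.

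**COROLLARY 2.** *Let $F_n$ be random elements of $\Gamma(X)$, where $X$ is a separable Hilbert space of infinite dimension. Suppose that $\xi(F_n,q_{A,z})$ converges in law for all $z\in X$ and all $A=\lambda I+K$, with $\lambda>0$ and $K$ positive semidefinite of finite rank. Then $\xi(F_n,g)$ converges in law for every continuous strongly convex $g:X\to R$. No finite list of bounded, invertible, positive operators can replace this class.*

PROOF. Let $(y_j)$ be dense in $X$. For any compact sets $K_j\subset X$, the set of $f^\circ$ with $P_f(y_j)\in K_j$ for all $j$ is compact. This follows from a diagonal argument, since the proximal maps are exactly the nonexpansive gradients of convex functions [13]. Each sequence $(P_{F_n}(y_j))_n$ is tight, so $(F_n^\circ)$ is tight. Let $F$ and $F'$ be limits in law of subsequences.

Write $g=\frac\lambda2|\cdot|^2+\sup_ja_j$ with $\lambda>0$ and continuous affine $a_j$. Put $h_k=\max_{j\le k}a_j$. Let $Y$ be a finite dimensional subspace containing the gradients of $a_1,\dots,a_k$, and let $\pi$ be the orthogonal projection onto $Y$. Define
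$$f_Y(y)=\min\{f(x)+\tfrac\lambda2|x|^2:\pi x=y\}.$$
Then $f_Y\in\Gamma(Y)$. It depends continuously on $f$, because its conjugate is the restriction of $(f+\frac\lambda2|\cdot|^2)^*$ to $Y$. For each finite convex $h$ on $Y$, the unique minimizer of $f_Y+h$ is $\pi\,\xi(f,\frac\lambda2|\cdot|^2+h\circ\pi)$.

By the hypothesis and Lemma A, $F_Y$ and $F'_Y$ have the same mean cycle. By Lemma C, $\pi\,\xi(F,\frac\lambda2|\cdot|^2+h_k)$ has the same law as its counterpart for $F'$. Let $Y$ increase to a dense subspace, and then let $k\to\infty$. We find that $\xi(F,g)$ and $\xi(F',g)$ have the same law, which proves the first assertion.

Given a list of $r$ operators, choose a subspace of dimension $d$ with $C_d>r$. Apply Lemma D to the compressions of the operators to this subspace. Extend the two random quadratic functions by $+\infty$, and alternate them. ∎

We have determined the least size of a sufficient list of matrices, but we have not classified all sufficient lists. In particular, for $d\ge3$ we do not know whether almost every list of $C_d$ positive definite matrices is sufficient when the block form $A'\oplus1$ is dropped.

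## References

1. G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $R^n$*, Math. Z. **230** (1999), 259–316.
2. H. Attouch, *Variational convergence for functions and operators*, Pitman, Boston, 1984.
3. G. Beer and J. M. Borwein, *Mosco convergence and reflexivity*, Proc. Amer. Math. Soc. **109** (1990), 427–436.
4. G. Beer and P. Kenderov, *On the arg min multifunction for lower semicontinuous functions*, Proc. Amer. Math. Soc. **102** (1988), 107–113.
5. D. Ferger, *A continuous mapping theorem for the argmin-set functional with applications to convex stochastic processes*, Kybernetika **57** (2021), 426–445.
6. D. Ferger, *On semi-continuity and continuity of the smallest and largest minimizing point of real convex functions with applications in probability and statistics*, arXiv:2306.08358.
7. D. Ferger, *Epi-convergence in distribution of normal integrands with applications to sets of $\epsilon$-optimal solutions*, Kybernetika **62** (2026), 18–34.
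8. J. H. G. Fu, *Monge–Ampère functions I*, Indiana Univ. Math. J. **38** (1989), 745–771.
9. K. Kato, *Asymptotics for argmin processes: convexity arguments*, J. Multivariate Anal. **100** (2009), 1816–1829.
10. K. Knight and W. Fu, *Asymptotics for lasso-type estimators*, Ann. Statist. **28** (2000), 1356–1378.
11. J. Knoerr, *Monge–Ampère operators and valuations*, arXiv:2303.16000.
12. J. Knoerr, *Translation invariant area measures on convex bodies*, arXiv:2605.30927.
13. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
14. D. Pollard, *Asymptotics for least absolute deviation regression estimators*, Econometric Theory **7** (1991), 186–199.
15. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.
16. G. Salinetti and R. J.-B. Wets, *On the convergence in distribution of measurable multifunctions (random sets), normal integrands, stochastic processes and stochastic infima*, Math. Oper. Res. **11** (1986), 385–419.
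17. S. Shafiei, *Apolarity for determinants and permanents of generic symmetric matrices*, arXiv:1303.1860.
18. I. M. Skovgaard, *On the density of minimum contrast estimators*, Ann. Statist. **18** (1990), 779–789.
19. J. R.-V. Sørensen and M. Fosgerau, *How McFadden met Rockafellar and learned to do more with less*, J. Math. Econom. **100** (2022), 102629.
20. X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi and J. Taylor, *Selective sampling after solving a convex problem*, arXiv:1609.05609.
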